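# Separate Feature Mappings in Zero-Sum Linear Mixture Markov Games: Lower Bounds and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-play in two-player zero-sum linear mixture Markov games whose feature mapping is the tensor product of a $d_1$-dimensional mapping for one player and a $d_2$-dimensional mapping for the other. Chen, Zhou and Gu suggested that separate mappings might reproduce the tabular phenomenon in which the cost of learning scales with the sum, not the product, of the numbers of actions. We show that the saving is only partial. Every algorithm has regret $\Omega(\sqrt{d_1d_2(d_1+d_2)}\,H\sqrt T)$, where $H$ is the horizon and $T$ is the number of steps. The product remains necessary even for one-hot action features combined with logarithmically many state features. We give an algorithm that matches these bounds up to logarithmic factors when $T$ is large and the initial states are fixed in advance. We also show that value-targeted regression cannot obtain the saving: Nash-UCRL has regret $\Omega(d_1d_2H\sqrt T)$ however it is tuned.

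## 1 Introduction

Two-player zero-sum Markov games (Shapley, 1953) are the basic model of competitive reinforcement learning. A tabular game with $S$ states, and with $A_1$ and $A_2$ actions for the two players, has $SA_1A_2$ unknown transition distributions at each step. Nevertheless, self-play finds an approximate Nash equilibrium in a number of episodes proportional to $S(A_1+A_2)$ (Bai et al., 2020; Jin et al., 2024).

For large state spaces, Chen et al. (2022) introduced linear mixture Markov games, in which the transition kernel is linear in a known $d$-dimensional feature mapping. Their algorithm Nash-UCRL has regret $\tilde O(dH\sqrt T)$ when $d\ge H$ and $T$ is large, and they prove a matching lower bound. In their model a single mapping describes both players. As a first direction for future work, they propose giving each player its own mapping, with the aim of recovering the tabular saving.

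Suppose the two mappings have dimensions $d_1$ and $d_2$, and every pair of coordinates may interact, as in a tabular game. Then $d=d_1d_2$, and the known bounds place the minimax regret between $(d_1+d_2)H\sqrt T$ and $d_1d_2H\sqrt T$. This leaves the following question:

> *How much regret can be saved by giving each player a separate feature mapping?*

We show that the minimax regret is the geometric mean of these two bounds. Our contributions are as follows.

- We prove a regret lower bound of $\Omega(\sqrt{d_1d_2(d_1+d_2)}\,H\sqrt T)$.
- We show that the product persists under much stronger separation. With one-hot action features and only $O(\log\min\{A_1,A_2\})$ state features, expected duality gap $\epsilon$ requires $\Omega(A_1A_2H^3/\epsilon^2)$ episodes.
- We prove a lower bound of $\Omega(d_1d_2H\sqrt T)$ for a class of learners that contains Nash-UCRL with any confidence radii and regression weights.
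- We propose Nash-Split, which attains the first two lower bounds up to logarithmic factors for large $T$, with no restriction on the numbers of states or actions. When $d_1=d_2$, the dependence on $d$ falls from $d$ to $d^{3/4}$.

Nash-Split is not computationally efficient, and its guarantee assumes that the initial states do not depend on the learner's past play. The lower bounds use one fixed initial state.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. The projection of a real number $t$ onto $[-c,c]$ is $[t]_c$. Logarithms are natural unless marked otherwise. The notation $\tilde O$ hides logarithms of $d,H,K,B$ and $1/\delta$.

## 2 Related Work

**Sum versus product in Markov games.** Bai and Jin (2020) and Liu et al. (2021) gave tabular regret bounds that scale with $\sqrt{A_1A_2}$. V-learning reduces the sample complexity to $A_1+A_2$ (Bai et al., 2020; Jin et al., 2024). For matrix games, Zhang (2026) obtains this dependence for the strategies actually played. Cui et al. (2023) and Wang et al. (2023) avoid the joint action space under *independent* linear function approximation. They assume that each player's marginal problem remains linear as the other players' policies vary. We assume only that the true kernel is linear, and our lower bounds show that this does not suffice.

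**Linear function approximation.** Value-targeted regression (Ayoub et al., 2020), combined with variance weights, is minimax optimal for unstructured linear mixture MDPs (Zhou et al., 2021) and games (Chen et al., 2022). The different model of linear Markov games (Xie et al., 2020) also has minimax regret $\tilde\Theta(dH\sqrt T)$ for large $T$ (Li et al., 2027). Yang and Wang (2020) study kernels that are bilinear in a state-action feature and a next-state feature. Cheikhi and Russo (2024) show, for policy evaluation, that passing from models to value functions can lose information.

**Structured bandits.** The closest precedent for our upper bound concerns bilinear bandits (Jun et al., 2019). There, Jang et al. (2021) obtain regret $\tilde O(\sqrt{d_1d_2(d_1+d_2)T})$ by covering the set of rank-one arms. We use their covering idea. It does not apply directly, because the feature of a value function is a sum over next states and can have full rank.

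Our levels follow Auer (2002). Our clipped estimator follows Shao et al. (2018) and Camilleri et al. (2021), and we downweight uncertain samples as in Zhou and Gu (2022). Our hard instances combine the absorbing-state construction of Zhou et al. (2021) with standard bandit testing arguments (Lattimore and Szepesvári, 2020). The lower bound for Nash-UCRL is analogous to the gap between bandit and semi-bandit feedback (Audibert et al., 2014).

## 3 Preliminaries

**Linear mixture Markov games.** The state space $\mathcal S$ is countable and both action sets are finite. The rewards $r_h(s,a,b)\in[-1,1]$, $h\in[H]$, are known. We abbreviate $x=(s,a,b)$. As in Chen et al. (2022), a game is a *$B$-bounded linear mixture game* if
$$P_h(s'|x)=\langle\phi(s'|x),\theta_h^*\rangle,\qquad \|\theta_h^*\|_2\le B.$$
Here $\phi(s'|x)\in\mathbb R^d$ is known, and $\phi_V(x)=\sum_{s'}\phi(s'|x)V(s')$ satisfies $\|\phi_V(x)\|_2\le1$ for every $V:\mathcal S\to[-1,1]$. Taking $V\equiv1$ shows that $B\ge1$. Taking $V$ to be the sign of each coordinate of $\phi$ in turn gives
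$$\sum_{s'}\|\phi(s'|x)\|_2\le d.\tag{3.1}$$

Let $\Theta$ be the set of vectors $\theta$ with $\|\theta\|_2\le B$ such that $\langle\phi(\cdot|x),\theta\rangle$ is a probability distribution for every $x$. A *model* is an element of $\Theta^H$.

**Learning objective.** Let $z=(\pi,\nu)$ be a pair of Markov policies. We write $\mathbb E^z_\theta$ for expectation over an episode played with $z$ in the model $\theta$, and $V_\theta(z)$ for the expected total reward. The initial state is always that of the current episode. The duality gap is
$$\mathrm{Gap}_\theta(z)=\sup_{\pi',\nu'}\big[V_\theta(\pi',\nu)-V_\theta(\pi,\nu')\big]\in[0,2H].$$
We omit the subscript when $\theta=\theta^*$.

In episode $k$ the learner sees $s_1^k$ and plays a joint Markov policy, possibly correlated, with marginals $z^k$. With $T=KH$, its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{Gap}(z^k).$$
The sequence $s_1^1,\dots,s_1^K$ is arbitrary and unknown, but fixed in advance. By conditioning, this covers independent draws from an unknown distribution.

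**Separate feature mappings.** Chen et al. (2022) do not specify a model for separate mappings. We use the following one.

**Definition 3.1.** A linear mixture game is *$(d_1,d_2)$-separable* if
$$\phi(s'|s,a,b)=\phi_1(s'|s,a)\otimes\phi_2(s'|s,b),\qquad\phi_1\in\mathbb R^{d_1},\quad\phi_2\in\mathbb R^{d_2}.$$
It is *$(d_0,n_1,n_2)$-fully separable* if
$$\phi(s'|s,a,b)=\psi(s'|s)\otimes\mu_1(a)\otimes\mu_2(b),$$
where the three factors have dimensions $d_0,n_1,n_2$.

When $\mu_1$ and $\mu_2$ are one-hot, a fully separable game has the form $P_h(s'|s,a,b)=\langle\psi(s'|s),\theta_h^*(a,b)\rangle$. It uses function approximation for the states only, and it includes every tabular game with $d_0=S^2$. Concatenating the two players' features would instead give $d=d_1+d_2$, but would exclude any interaction between their actions in the kernel.

Our upper bound uses only the following property.

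**Definition 3.2.** Let $m\ge1$. The mapping $\phi$ has *direction dimension at most $m$* if, for every $\eta\in(0,1]$, there is a set of at most $(7/\eta)^m$ unit vectors within distance $\eta$ of every direction $\phi(s'|x)/\|\phi(s'|x)\|_2$ with $\phi(s'|x)\neq 0$.

The unit sphere of $\mathbb R^n$ has an $\eta/3$-net of size at most $(7/\eta)^n$. Taking tensor products of such nets gives:

- $m=d_1+d_2$ for separable games;
- $m=d_0+n_1+n_2$ for fully separable games;
- $m=d_0+\log(n_1n_2)$ for fully separable games with one-hot $\mu_1,\mu_2$.

## 4 Algorithm

Nash-Split has $J$ *levels*. For each level $j$ and step $h$ it keeps two lists of records, a *scout* list and a *hold-out* list. The scout list measures how much has been learned, and the hold-out list supplies accurate estimates. The parameters are
$$\Gamma=2dK,\qquad J=\lceil\log_2(2HK)\rceil,$$
$$\iota=d\log(41B\Gamma)+\log\frac{4JH}\delta,\qquad \gamma=m\log(56B\Gamma)+\log\frac{8JHK}\delta,$$
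$$\beta=10\sqrt\iota,\qquad\alpha=20\sqrt\gamma,\qquad\kappa=\frac1{H\beta^2},\qquad\rho=\sqrt{\frac{\iota}{\gamma HK}}.$$

> **Algorithm 1: Nash-Split**
>
> Start with empty lists. For $k=1,\dots,K$:
>
> 1. Observe $s_1^k$. Compute $\mathcal C_j$, $L_{j,\theta}^\kappa$ and $\overline{\mathrm{Gap}}_j$ from (4.1)–(4.5).
> 2. Find the smallest $j\in[J]$ for which some pair $z$ and some $\theta\in\mathcal C_j$ satisfy $L^\kappa_{j,\theta}(z)>\rho\,\overline{\mathrm{Gap}}_{j-1}(z)$.
> 3. If there is such a $j$, the episode has *level $j$*. Play such a pair $z$, chosen by a fixed rule that uses only $s_1^k$, $\overline{\mathrm{Gap}}_{j-1}$ and the scout lists of level $j$. Form the $H$ records (4.3). Toss one fair coin to decide whether they join the scout lists or the hold-out lists of level $j$.
> 4. Otherwise the episode is *unassigned*. Play a pair that minimizes $\overline{\mathrm{Gap}}_J$ to within $1/K$, and store nothing.

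We now describe the three components. In the first two we fix $j$ and $h$ and omit them from the notation.

**Regression on the next state.** A record is a pair $(M,y)$ consisting of a positive semidefinite matrix and a vector. From the scout list define
$$\Sigma=B^{-2}I+\sum_{\rm scout}M,\qquad\hat\theta=\Sigma^{-1}\sum_{\rm scout}y,\qquad\mathcal C=\{\theta\in\Theta:\|\theta-\hat\theta\|_\Sigma\le\beta\}.\tag{4.1}$$
These give a width $u$, an upper estimate $q$ of the transition probability, and a leverage $\ell$:
$$u(s'|x)=\|\phi(s'|x)\|_{\Sigma^{-1}},\quad q(s'|x)=\max\{\langle\phi(s'|x),\hat\theta\rangle,0\}+\beta u(s'|x),\quad\ell(x)=\sum_{s'}\frac{u(s'|x)^2}{q(s'|x)}.\tag{4.2}$$
Terms with $\phi(s'|x)=0$ are omitted from all sums. Put $\omega(x)=\min\{1,\beta^{-2}/\ell(x)\}$. An observed transition $(x,s')$ produces the record
$$M=\omega(x)\sum_{s''}\frac{\phi(s''|x)\phi(s''|x)^\top}{q(s''|x)},\qquad y=\omega(x)\frac{\phi(s'|x)}{q(s'|x)}.\tag{4.3}$$
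Here $q$ and $\omega$ are computed at the start of the episode.

**Clipped hold-out estimates.** Let $\mathcal N$ be the net from Definition 3.2 with $\eta=1/(8B\Gamma)$. Set $\tilde\Sigma=B^{-2}I+\sum_{\text{hold-out}}M$ and $t_v=\|v\|_{\tilde\Sigma^{-1}}$. Define
$$\mathcal D=\Big\{\theta\in\mathcal C:\ \Big|\langle v,\theta\rangle-\sum_{\text{hold-out}}\big[v^\top\tilde\Sigma^{-1}y\big]_{t_v/\sqrt\gamma}\Big|\le4\sqrt\gamma\,t_v\ \text{ for all }v\in\mathcal N\Big\}.\tag{4.4}$$
The radius here is $\tilde O(\sqrt m)$, compared with $\tilde O(\sqrt d)$ for $\mathcal C$.

**Comparing information with the certified gap.** Let $\mathcal C_j=\prod_h\mathcal C_{j,h}$ and $\mathcal D_j=\prod_h\mathcal D_{j,h}$. For $\tau>0$, define
$$L^\tau_{j,\theta}(z)=\mathbb E_\theta^z\sum_{h=1}^H\min\{\ell_{j,h}(x_h),\tau\},\qquad\overline{\mathrm{Gap}}_j(z)=\sup_{\theta\in\mathcal D_j}\mathrm{Gap}_\theta(z).\tag{4.5}$$
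We set $\overline{\mathrm{Gap}}_0\equiv2H$, take an empty supremum to be $0$, and write $L_j^\tau=L^\tau_{j,\theta^*}$. Level $j$ plays a pair only when its information is large relative to the gap certified by level $j-1$. This rule is in the spirit of information-directed sampling (Russo and Van Roy, 2014).

**Difference between Nash-Split and Nash-UCRL.** Nash-UCRL needs confidence intervals in the directions $\phi_V(x)$, which can fill $\mathbb R^d$ even in a separable game. Nash-Split needs them only in the directions $\phi(s'|x)$. A union bound over this smaller set is valid because the hold-out data of a level never affect what that level plays.

## 5 Main Results

We first show that the hold-out sets have the smaller radius in every feature direction.

**Lemma 5.1.** Suppose $\phi$ has direction dimension at most $m$, and let $\delta\in(0,1)$. With probability at least $1-3\delta/4$, the following holds at the start of every episode, for all $j$ and $h$. We have $\theta_h^*\in\mathcal D_{j,h}$, and every $\theta\in\mathcal D_{j,h}$ satisfies
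$$|\langle\phi(s'|x),\theta-\theta_h^*\rangle|\le\alpha\,u_{j,h}(s'|x)\qquad\text{for all }x,s'.$$

This leads to the regret bound.

**Theorem 5.2 (Upper bound).** Under the same assumptions, with probability at least $1-\delta$, Nash-Split satisfies
$$\mathrm{Regret}(K)=\tilde O\big(\sqrt{dm}\,H\sqrt T+d^3H^4/m\big).$$
In particular, for $(d_1,d_2)$-separable games and $T\ge(d_1d_2)^5H^6/(d_1+d_2)^3$, the regret is $\tilde O(\sqrt{d_1d_2(d_1+d_2)}\,H\sqrt T)$.

We next turn to lower bounds. Exchanging the players and negating the rewards lets us assume that the max-player has the larger dimension. Throughout, $c_0>0$ is an absolute constant.

**Theorem 5.3 (Separable games).** Let $d_1\ge\max\{d_2,2\}$, $H\ge3$ and $K\ge d_1^2d_2H$. For every algorithm there is a $4$-bounded $(d_1,d_2)$-separable game on which
$$\mathbb E[\mathrm{Regret}(K)]\ge c_0\sqrt{d_1d_2(d_1+d_2)}\,H\sqrt T.$$

Theorems 5.2 and 5.3 determine the minimax regret for large $T$, up to logarithmic factors. One might hope to remove the product by forbidding the players' features to depend on the states. The next theorem rules this out.

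**Theorem 5.4 (Fully separable games).** Let $n_1\ge n_2\ge2$, $H\ge3$, $d_0=\lceil16\log n_2\rceil+2$ and $B=4\sqrt{n_1n_2}$. Consider $B$-bounded $(d_0,n_1,n_2)$-fully separable games whose rewards do not depend on the actions. For every algorithm:

(a) If $K\ge4n_1n_2H$, there is such a game with one-hot $\mu_1,\mu_2$ on which $\mathbb E[\mathrm{Regret}(K)]\ge c_0\sqrt{n_1n_2}\,H\sqrt T$.

(b) If $K\ge4n_1^2n_2H$, there is such a game on which $\mathbb E[\mathrm{Regret}(K)]\ge c_0\sqrt{n_1n_2(n_1+n_2)}\,H\sqrt T$.

Both statements also hold with $d_0=4$ if the thresholds on $K$ are multiplied by $n_2^4$.

By Theorem 5.2, both bounds are tight up to logarithmic factors for large $T$.

Finally, we show that a different estimator is necessary. Call two states *equivalent* if they have the same rewards $r_h(s,\cdot,\cdot)$ and the same outgoing features $\phi(\cdot|s,\cdot,\cdot)$. Call a learner *lumping* if its policies are constant on equivalence classes and depend on past episodes only through the actions and the classes of the visited states.

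Nash-UCRL is lumping, provided its equilibrium subroutine is a function of the two payoff matrices. Its action values at $s$ are computed from $r_h(s,\cdot,\cdot)$ and $\phi_V(s,\cdot,\cdot)$. Hence its policies and value functions are constant on classes, and so are the inputs and targets of all its regressions. This remains true for any radii, and for any regression weights computed from these quantities.

**Theorem 5.5 (Value-targeted regression).** Let $d_1\ge\max\{d_2,2\}$, $H\ge3$ and $K\ge d_1^2d_2^2H$. For every lumping learner there is a $4$-bounded $(d_1,d_2)$-separable game on which
$$\mathbb E[\mathrm{Regret}(K)]\ge c_0\,d_1d_2H\sqrt T.$$

**Remark 5.6 (Sample complexity).** The proofs give a stronger statement. Suppose a learner of the relevant class explores for $K$ episodes and then outputs a Markov pair. Its worst-case expected gap is at least the stated regret bound divided by $K$.

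In Theorem 5.4(a), where $n_i=A_i$, expected gap $\epsilon$ therefore needs $\Omega(A_1A_2H^3/\epsilon^2)$ episodes whenever $\epsilon/H$ is below an absolute constant. Since $d_0=O(\log A_2)$, no bound of the form $(A_1+A_2)\,\mathrm{poly}(d_0,H,1/\epsilon)$ is possible. In the hard instance, the min-player's best action identifies the state. A few state features then suffice to give the max-player $A_2$ unrelated bandit problems at every step.

## 6 Conclusions and Future Work

Separate feature mappings reduce the minimax regret of linear mixture Markov games from $d_1d_2H\sqrt T$ to $\sqrt{d_1d_2(d_1+d_2)}\,H\sqrt T$, up to logarithmic factors and for large $T$. They do not reproduce the additive tabular bound, and value-targeted regression does not benefit from them.

Two questions remain. The first is whether a computationally efficient algorithm attains this rate, ideally with a smaller lower-order term. The second concerns initial states chosen in response to past play. Our lower bounds and the upper bound of Chen et al. (2022) apply there, but Theorem 5.2 does not. Adaptive action sets are known to raise the regret of linear contextual bandits (Jin, 2026), so the rate may differ.

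## Appendix A. Proof of Results in Section 5

We use two standard inequalities.

- *Freedman's inequality* (Freedman, 1975). Suppose a martingale difference sequence is bounded by $R$ and its conditional variances sum to at most $v$. With probability at least $1-e^{-t}$, all its partial sums are at most $\sqrt{2vt}+2Rt/3$.
- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever exceeds $e^t$ with probability at most $e^{-t}$.

### A.1 Proof of Lemma 5.1

Fix $j$ and $h$, and write $\theta^*$ and $P$ for $\theta_h^*$ and $P_h$. A subscript $k$ on $\Sigma$ or $\mathcal C$ refers to the start of episode $k$.

Since $q\ge\beta u$, every record satisfies the following, with $\Sigma$ taken at the start of its episode:
$$\mathbb E[y\mid x]=M\theta^*,\qquad\|y\|_{\Sigma^{-1}}\le\frac1\beta,\qquad\operatorname{tr}(\Sigma^{-1}M)=\min\{\ell(x),\beta^{-2}\},\qquad M\preceq\beta^{-2}\Sigma.\tag{A.1}$$
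If $\theta^*\in\mathcal C$, then $|\langle\phi,\hat\theta\rangle-P|\le\beta u$. In that case
$$P\le q\le P+2\beta u,\qquad\mathbb E[yy^\top\mid x]\preceq M.\tag{A.2}$$

We also have, at all times,
$$B^{-2}I\preceq\Sigma\preceq\Gamma^2I,\qquad B^{-2}I\preceq\tilde\Sigma\preceq\Gamma^2I.\tag{A.3}$$
Indeed, as long as $\Sigma\preceq\Gamma^2I$, we have $q\ge\beta\|\phi\|_2/\Gamma$, so (3.1) gives $\|M\|\le d\Gamma/\beta$. Both matrices then have norm at most $1+Kd\Gamma/\beta\le\Gamma^2$, and (A.3) follows by induction.

Let $\mathcal V$ be a $1/(20\Gamma)$-net of the Euclidean ball of radius $B$, with $|\mathcal V|\le(41B\Gamma)^d$. By (A.3), every $v_0$ with $\|v_0\|_\Sigma=1$ has a *neighbor* $v\in\mathcal V$ within distance $1/20$ in both $\|\cdot\|_\Sigma$ and $\|\cdot\|_{\tilde\Sigma}$.

**Step 1: $\theta^*\in\mathcal C$.** Fix $v\in\mathcal V$. Let $X_k=\langle v,y_k-M_k\theta^*\rangle$ if episode $k$ is a scout episode of level $j$, $\theta^*\in\mathcal C_k$ and $\|v\|_{\Sigma_k}\le2$. Otherwise let $X_k=0$.

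Condition on the past, on the coin, and on the current trajectory up to $x_h$. By (A.1) and (A.2), $X_k$ has mean zero and $|X_k|\le4/\beta$. When the three conditions hold, its variance is at most $v^\top M_kv$. These variances sum to at most $4+4\beta^{-2}\le5$, because all but the last are included in a norm $\|v\|^2_{\Sigma_k}\le4$.

Apply Freedman's inequality with a union bound over $v,j,h$. Except with probability $\delta/4$, all partial sums are at most
$$\sqrt{10\iota}+\frac{8\iota}{3\beta}\le3.5\sqrt\iota.$$

On this event we argue by induction. Suppose $\theta^*\in\mathcal C_k$ for all $k<n$. Let $\xi$ be the sum of $y-M\theta^*$ over the scout list at the start of episode $n$. If $\xi\ne0$, let $v$ be a neighbor of $\Sigma_n^{-1}\xi/\|\xi\|_{\Sigma_n^{-1}}$. Then $\|v\|_{\Sigma_k}\le2$ for all $k\le n$, and hence
$$0.95\,\|\xi\|_{\Sigma_n^{-1}}\le\langle v,\xi\rangle=\sum_{k<n}X_k\le3.5\sqrt\iota.$$
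Since $\hat\theta-\theta^*=\Sigma_n^{-1}(\xi-B^{-2}\theta^*)$, we get $\|\hat\theta-\theta^*\|_{\Sigma_n}\le3.7\sqrt\iota+1\le\beta$. Thus $\theta^*\in\mathcal C_n$.

**Step 2: $\tilde\Sigma\succeq\Sigma/4$.** Fix $v\in\mathcal V$. Let $Y_k=v^\top M_kv$ if episode $k$ has level $j$ and $\|v\|_{\Sigma_k}\le2$, and let $Y_k=0$ otherwise. By (A.1), $0\le\beta^2Y_k/10\le0.4$.

The coin is independent of the trajectory, and $(e^t+e^{-2t})/2\le1$ for $t\in[0,0.4]$. Therefore
$$\exp\Big(\frac{\beta^2}{10}\Big[\sum_{\rm scout}Y_k-2\sum_{\text{hold-out}}Y_k\Big]\Big)$$
is a supermartingale. By Ville's inequality and a union bound, except with probability $\delta/4$, the bracket never exceeds $10\iota/\beta^2=0.1$ for any $v,j,h$.

On this event, $\|v\|_\Sigma^2\le2\|v\|^2_{\tilde\Sigma}+0.1$ whenever $v\in\mathcal V$ and $\|v\|_\Sigma\le2$. If $\|v_0\|_\Sigma=1$ and $v$ is its neighbor, then
$$\|v_0\|_{\tilde\Sigma}\ge\sqrt{(0.95^2-0.1)/2}-0.05>1/2.$$

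**Step 3: the clipped estimates.** Realize the process as follows. Each episode has a coin and an independent random seed for every combination of level and list, plus one seed for the unassigned case. The trajectory is generated from the seed that matches the episode's level and coin. This does not change the law of the process.

Let $\mathcal G_j$ be generated by all coins, all scout seeds of levels at most $j$, and all hold-out seeds of levels below $j$. The tests and choices at levels $1,\dots,j$ use only the lists produced by these seeds, together with the initial states, which are fixed in advance. By induction on $k$, the following are $\mathcal G_j$-measurable:

- the set of episodes of level $j$, and the pairs played in them;
- the scout lists of level $j$ at all times, and hence $\mathcal C$, $q$ and $\omega$.

Given $\mathcal G_j$, the hold-out trajectories of level $j$ are therefore independent. Condition also on their step-$h$ triples $x_h$. Then $\tilde\Sigma$ is fixed at all times, and the next states are independent with laws $P(\cdot|x_h)$.

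Work on the $\mathcal G_j$-measurable event that $\theta^*\in\mathcal C_k$ for all $k$. Fix an episode and a vector $v\in\mathcal N$. Let $Z_i=v^\top\tilde\Sigma^{-1}y_i$, where $i$ ranges over the current hold-out list. By (A.1) and (A.2),
$$\Big|\sum_i\mathbb EZ_i-\langle v,\theta^*\rangle\Big|=B^{-2}|v^\top\tilde\Sigma^{-1}\theta^*|\le t_v,\qquad\sum_i\mathbb EZ_i^2\le t_v^2.$$
Since $|Z-[Z]_c|\le Z^2/(4c)$, clipping at $c=t_v/\sqrt\gamma$ changes the total mean by at most $t_v\sqrt\gamma/4$. By Freedman's inequality, the clipped sum is within $(\sqrt2+4/3)t_v\sqrt\gamma$ of its mean, except with probability $2e^{-\gamma}$.

The three errors total at most $4t_v\sqrt\gamma$. Since $|\mathcal N|\le(56B\Gamma)^m$, a union bound over $v,j,h$ and the episode costs at most $\delta/4$. Thus $\theta^*\in\mathcal D$ throughout.

**Step 4: from the net to all directions.** Let $\theta\in\mathcal D$. By Steps 2 and 3, every $v\in\mathcal N$ satisfies
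$$|\langle v,\theta-\theta^*\rangle|\le8\sqrt\gamma\,t_v\le16\sqrt\gamma\,\|v\|_{\Sigma^{-1}}.$$
Let $e=\phi(s'|x)/\|\phi(s'|x)\|_2$, and choose $v\in\mathcal N$ with $\|e-v\|_2\le\eta$. By (A.3), $B\eta=1/(8\Gamma)\le\|e\|_{\Sigma^{-1}}/8$. Hence
$$\|v\|_{\Sigma^{-1}}\le\tfrac98\|e\|_{\Sigma^{-1}},\qquad|\langle e-v,\theta-\theta^*\rangle|\le2B\eta\le\tfrac14\|e\|_{\Sigma^{-1}}.$$
It follows that $|\langle e,\theta-\theta^*\rangle|\le(18\sqrt\gamma+1/4)\|e\|_{\Sigma^{-1}}\le\alpha\|e\|_{\Sigma^{-1}}$. ∎

### A.2 Proof of Theorem 5.2

We need three lemmas, which are proved in Appendix B. The first compares expectations in two models. It uses the law of total variance, as in Azar et al. (2017).

**Lemma A.1.** Fix a level $j$ with $\theta^*\in\mathcal C_j$. Let $0\le c\le2\beta$ and $0<\tau\le\beta^{-2}$. Suppose a model $\theta$ satisfies $|\langle\phi(s'|x),\theta_h-\theta_h^*\rangle|\le c\,u_{j,h}(s'|x)$ for all $h,x,s'$. Let $F=\sum_hf_h(x_h)$, where each $f_h$ takes values in $[0,1/H]$. Then every pair $z$ satisfies
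$$|\mathbb E_\theta^zF-\mathbb E^zF|\le2c\sqrt{3L_j^\tau(z)\,\mathbb E^zF}+36L_j^\tau(z)/\tau.$$

The second lemma bounds the total information that one level can collect. Write $L_j^+$ for $L_j^\tau$ with $\tau=\beta^{-2}$.

**Lemma A.2.** With probability at least $1-\delta/4$, every level $j$ satisfies
$$\sum_{k\text{ of level }j}L_j^+(z^k)\le17H\iota,$$
where each term is evaluated at the start of its episode.

The third lemma is where the game structure enters. Certifying a small gap requires evaluating best responses, and a best response can be very costly to play. The lemma shows that logarithmically many levels overcome this.

**Lemma A.3.** Fix an episode and $\epsilon>0$. For $j\in[J]$, let $U_j(z)$ be the expected total of a bounded nonnegative Markov reward in the true model. Suppose that, for all $j$, all pairs $z$ and all $\theta\in\mathcal D_j$,
$$U_j(z)\le\overline{\mathrm{Gap}}_{j-1}(z),\qquad|V_\theta(z)-V(z)|\le\sqrt{\epsilon\,U_j(z)}.$$
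Then some pair $z$ has $\overline{\mathrm{Gap}}_J(z)\le8J\epsilon+1/K$.

*Proof of Theorem 5.2.* Work on the events of Lemmas 5.1 and A.2. Then $\mathrm{Gap}\le\overline{\mathrm{Gap}}_j$ for every $j\ge0$.

*Episodes of level $j$.* Let $\theta\in\mathcal C_j$ witness the test in line 2 for $z^k$. Since $\theta^*\in\mathcal C_j$ as well, Lemma A.1 applies with $c=2\beta$. Take $\tau=\beta^{-2}$ and $f_h=\beta^2\min\{\ell_{j,h},\kappa\}$. Then $\mathbb E^{z^k}F\le\beta^2L_j^+(z^k)$, so
$$\rho\,\mathrm{Gap}(z^k)\le L_{j,\theta}^\kappa(z^k)\le(1+4\sqrt3+36)L_j^+(z^k)\le44L_j^+(z^k).$$
By Lemma A.2, all levels together contribute at most $748JH\iota/\rho$ to the regret.

*Unassigned episodes.* Put $U_j=L_j^\kappa/\rho$. The test fails at every level, and $\theta^*\in\mathcal C_j$. Hence $U_j(z)\le\overline{\mathrm{Gap}}_{j-1}(z)\le2H$ for all $z$ and $j$.

For $\theta\in\mathcal D_j$, apply Lemma A.1 with $c=\min\{\alpha,2\beta\}$, $\tau=\kappa$ and $f_h=(r_h+1)/(2H)$. This gives
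$$|V_\theta(z)-V(z)|\le2H\Big(2\alpha\sqrt{3\rho U_j(z)}+36H\beta^2\rho\,U_j(z)\Big)\le\sqrt{\epsilon\,U_j(z)},$$
where the last step uses $U_j\le2H$ and
$$\epsilon=96H^2\alpha^2\rho+20736H^5\beta^4\rho^2.$$
By Lemma A.3, the pair played has gap at most $8J\epsilon+2/K$.

Adding the two contributions and substituting $\alpha,\beta,\rho$ gives
$$\mathrm{Regret}(K)\le\frac{748JH\iota}\rho+8JK\epsilon+2=O\Big(J\sqrt{\iota\gamma H^3K}+JH^4\iota^3/\gamma\Big).$$
The theorem follows because $\iota=\tilde O(d)$ and $m\le\gamma=\tilde O(m)$. ∎

### A.3 Proof of Theorems 5.3, 5.4 and 5.5

**Two bandit problems.** Each problem has a set of arms $e$, a random parameter $\sigma$, and a payoff $g(e,\sigma)\in[-1,1]$.

- *Cube.* The arms are $\{\pm1\}^n$, the parameter $\sigma$ is uniform on $\{\pm1\}^n$, and $g(e,\sigma)=\langle e,\sigma\rangle/n$.
- *Needle.* The arms are $0,\dots,n$. The parameter is $0$ with probability $1/2$, and is otherwise uniform on $[n]$. We set $g(0,\sigma)=1/2$, and $g(e,\sigma)=\mathbb 1\{e=\sigma\}$ for $e\ge1$.

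Write $\mathrm{loss}(e,\sigma)=\max_{e'}g(e',\sigma)-g(e,\sigma)$.

**Two families of games.** The states are pairs $(i,t)\in[N]\times\{0,1\}$. The reward is $t$, and the initial state is $(1,0)$. In every transition the next label $i'$ is uniform on $[N]$. From $(i,1)$ the game moves to $(i',1)$. From $(i,0)$, given $i'$, it moves to $(i',1)$ with probability $p_h$ and otherwise to $(i',0)$.

Draw independent parameters $\sigma_{h,i}$ for $h\in[H]$ and $i\in[N]$.

- *Family I.* The max-player's action is a list $a=(a_1,\dots,a_N)$ of cube arms, and the min-player has one action. For $0<\Delta\le1/4$, set
$$p_h=\frac{1+\Delta\,g(a_{i'},\sigma_{h,i'})}{4H}.$$
- *Family II.* Fix $\zeta\in(0,1]$ and unit vectors $w_1,\dots,w_N\in\mathbb R^{d_0-2}$ with $\langle w_i,w_b\rangle\le1-\zeta$ for $i\ne b$. The max-player picks an arm $a$, and the min-player picks $b\in[N]$. For $0<\Delta\le\zeta/4$, set
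$$p_h=\frac{1-\frac12\langle w_i,w_b\rangle+\Delta\,g(a,\sigma_{h,b})}{4H}.$$

In both families, $p_h\in[\frac1{16H},\frac7{16H}]$.

**Feature mappings.** Let $p^0$ be the kernel on $\{0,1\}$ with $p^0(1|0)=1/(4H)$ and $p^0(1|1)=1$. For a transition from $(i,t)$ to $(i',t')$, put $\chi=(1-t)(2t'-1)$.

In Family I, let $\phi_2$ be the $i'$-th basis vector of $\mathbb R^N$. Let $\phi_1$ and the $i'$-th block of $\theta_h^*$ be
$$\phi_1=\frac1{3\sqrt N}\Big(p^0(t'|t),\ \frac{\chi a_{i'}}{\sqrt n}\Big),\qquad\theta^*_{h,i'}=\frac3{\sqrt N}\Big(1,\ \frac{\Delta\sigma_{h,i'}}{4H\sqrt n}\Big).$$
Their inner product is the transition probability. Moreover $\|\phi_V\|_2^2\le(1+4)/9$ and $\|\theta_h^*\|_2\le4$. So the game is $4$-bounded and $(n+1,N)$-separable.

In Family II, the transition probability is $\langle\psi(s'|s),\theta_h^*(a,b)\rangle$, where
$$\psi=\frac1{3N}\big(p^0(t'|t),\ \chi,\ \chi w_i\big),\qquad\theta_h^*(a,b)=3\Big(1,\ \frac{\Delta g(a,\sigma_{h,b})}{4H},\ -\frac{w_b}{8H}\Big).$$
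Here $\|\psi_V\|_2^2\le(1+4+4)/9=1$. Take $\mu_2$ to be one-hot.

- For the needle, take $\mu_1$ one-hot. Then $\|\theta_h^*\|_2\le4\sqrt{(n+1)N}$.
- For the cube, $\theta_h^*(a,b)$ is linear in the unit vector $\mu_1(a)=(1,a/\sqrt n)/\sqrt2$. The resulting parameter has $\|\theta_h^*\|_2\le5\sqrt N$.

In both cases the game is $(d_0,n+1,N)$-fully separable and $4\sqrt{(n+1)N}$-bounded. In neither family do the features or rewards depend on $\sigma$.

**From policies to arms.** A Markov policy $\pi$ defines random arms $e_{h,i}$. In Family I, $e_{h,i}$ is the $i$-th entry of an action drawn from $\pi_h(\cdot|(I,0))$, with $I$ uniform on $[N]$. In Family II, it is drawn from $\pi_h(\cdot|(i,0))$. Averaging over these draws, let
$$\mathrm{Loss}_h(\pi)=\frac1N\sum_{i=1}^N\mathbb E\,\mathrm{loss}(e_{h,i},\sigma_{h,i}).$$

**Lemma A.4.** In both families, every Markov pair satisfies
$$\mathrm{Gap}(\pi,\nu)\ge\frac\Delta{16H}\sum_{h=2}^{H-1}(H-h)\,\mathrm{Loss}_h(\pi).$$

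**Lemma A.5.** Suppose a learner outputs $\pi$ after at most $K$ episodes. Averaging over $\sigma$ and the data, we have $\mathbb E\,\mathrm{Loss}_h(\pi)\ge1/8$ for every $h$ in each of the following cases, provided $\Delta$ is in the allowed range:

1. the cube in either family, with $\Delta=\frac14\sqrt{n^2NH/K}$;
2. the needle in Family II, with $\Delta=\frac14\sqrt{nNH/K}$;
3. Family I and a lumping learner, with $\Delta=\frac14\sqrt{n^2N^2H/K}$.

*Proof of the theorems.* For $H\ge3$ we have $\sum_{h=2}^{H-1}(H-h)\ge H^2/9$. The two lemmas therefore show that any output pair has expected gap at least $H\Delta/1152$, averaged over $\sigma$. This is the statement in Remark 5.6.

The bound applies to each $z^k$ under the same prior. Hence some $\sigma$ satisfies
$$\mathbb E[\mathrm{Regret}(K)]\ge KH\Delta/1152.$$

For Theorems 5.3 and 5.5, use Family I with $n=d_1-1\ge d_1/2$ and $N=d_2$, in cases 1 and 3 respectively. The assumptions on $K$ give $\Delta\le1/4$. For Theorem 5.3, note that $d_1^2d_2\ge d_1d_2(d_1+d_2)/2$.

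For Theorem 5.4, use Family II with $n=n_1-1$ and $N=n_2$. Part (a) follows from case 2 and part (b) from case 1, once we choose the vectors $w_i$.

Independent normalized sign vectors of length $\lceil16\log N\rceil$ satisfy $\Pr(\langle w_i,w_b\rangle>1/2)\le N^{-2}$ for $i\ne b$, by Hoeffding's inequality. A union bound over pairs shows that $\zeta=1/2$ is feasible. For $d_0=4$, equally spaced points on the unit circle allow $\zeta=N^{-2}$. In each case the assumption on $K$ gives $\Delta\le\zeta/4$. ∎

## Appendix B. Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

Omit $j$, and write $L=L_j^\tau(z)$ and $\mathbb E=\mathbb E^z$. Let $P'_h$ be the kernels of the model $\theta$. Let $W_h(s)\in[0,1]$ be the expected value of $\sum_{t\ge h}f_t(x_t)$ from $s_h=s$, under $z$ and $P'$. Define
$$E_h(x)=\sum_{s'}(P_h'-P_h)(s'|x)\,W_{h+1}(s'),\qquad v_h(x)=\operatorname{Var}_{s'\sim P_h(\cdot|x)}W_{h+1}(s').$$

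**One step.** Let $\bar W$ be the mean of $W_{h+1}$ under $P_h(\cdot|x)$. Both kernels have total mass one, so
$$|E_h(x)|\le c\sum_{s'}u_h(s'|x)\,|W_{h+1}(s')-\bar W|.$$
Split the sum in two, using (A.2).

- Where $P_h\ge\beta u_h$, we have $q_h\le3P_h$. By Cauchy–Schwarz, these terms sum to at most $\sqrt{3\ell_hv_h}$.
- Elsewhere $q_h\le3\beta u_h$, so $u_h\le3\beta u_h^2/q_h$. These terms sum to at most $3\beta\ell_h$.

Since $3c\beta\le6/\tau$, the following holds when $\ell_h\le\tau$:
$$|E_h|\le c\sqrt{3\min\{\ell_h,\tau\}\,v_h}+6\min\{\ell_h,\tau\}/\tau.\tag{B.1}$$
It also holds when $\ell_h>\tau$, because $|E_h|\le1$.

**Total variance.** Let $D=\mathbb E\sum_h|E_h(x_h)|$, and define the $[0,1]$-valued variables
$$X_h=\sum_{t<h}f_t(x_t)+W_h(s_h),\qquad Y_h=\sum_{t\le h}f_t(x_t)+\sum_{s'}P_h'(s'|x_h)W_{h+1}(s').$$
Given the trajectory up to $s_h$, the variable $Y_h$ has mean $X_h$. Given the trajectory up to $x_h$, the variable $X_{h+1}$ has mean $Y_h-E_h(x_h)$ and variance $v_h(x_h)$.

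Since $X_1=\mathbb E_\theta^zF$ and $X_{H+1}=F$, we get $|\mathbb E_\theta^zF-\mathbb EF|\le D$. By Jensen's inequality we also have
$$\mathbb EX_{h+1}^2=\mathbb E\big[v_h+(Y_h-E_h)^2\big]\ge\mathbb E\big[v_h+X_h^2-2|E_h|\big].$$
Summing over $h$ gives $\mathbb E\sum_hv_h\le\mathbb EF^2+2D\le\mathbb EF+2D$.

**Conclusion.** Sum (B.1), take expectations and apply Cauchy–Schwarz:
$$D\le c\sqrt{3L(\mathbb EF+2D)}+\frac{6L}\tau\le c\sqrt{3L\,\mathbb EF}+\frac D2+3c^2L+\frac{6L}\tau.$$
Since $3c^2\le12/\tau$, rearranging proves the lemma. ∎

### B.2 Proof of Lemma A.2

Fix $j$. If episode $k$ is a scout episode of level $j$, let $Z_k=\sum_h\min\{\ell_{j,h}(x_h^k),\beta^{-2}\}$. Otherwise let $Z_k=0$. Given the past, $Z_k$ has mean $\frac12L_j^+(z^k)$ if the episode has level $j$, and mean zero if it does not.

By (A.1), adding a scout record increases $\log\det\Sigma$ by at least
$$\log\big(1+\operatorname{tr}(\Sigma^{-1}M)\big)\ge\tfrac12\min\{\ell(x),\beta^{-2}\}.$$
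With (A.3), this gives $\sum_kZ_k\le4dH\log(B\Gamma)\le4H\iota$.

Any random variable $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Apply this conditionally to $\beta^2Z_k/H$, and use Ville's inequality. With probability at least $1-e^{-\iota}$,
$$\sum_k\mathbb E[Z_k\mid\text{past}]\le2\sum_kZ_k+2H\iota/\beta^2\le8.5H\iota.$$
Multiply by two and take a union bound over $j$. ∎

### B.3 Proof of Lemma A.3

As in Bai and Jin (2020), we give both players a bonus and take an equilibrium of the resulting general-sum game. Here the bonus combines all levels with geometric weights, and it is used only in the analysis.

Let $\lambda_j=2^{j-J-3}$ and $R=\sum_j\lambda_jU_j$. Consider the Markov game with the true transitions and payoffs $V+R$ and $-V+R$. Both payoffs are expected totals of bounded Markov rewards. Backward induction, with Nash's theorem applied at each state, gives a Markov equilibrium $z=(\pi,\nu)$.

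Put $G=2R(z)$. Adding the two equilibrium conditions shows that, for all $\pi',\nu'$,
$$V(\pi',\nu)-V(\pi,\nu')+R(\pi',\nu)+R(\pi,\nu')\le G.\tag{B.2}$$
For $\theta\in\mathcal D_j$ and any pair $z'$, the hypothesis gives
$$|V_\theta(z')-V(z')|\le\lambda_jU_j(z')+\frac\epsilon{4\lambda_j}\le R(z')+\frac\epsilon{4\lambda_j}.$$
Apply this to $(\pi',\nu)$ and to $(\pi,\nu')$, and combine with (B.2). We obtain
$$\overline{\mathrm{Gap}}_j(z)\le G+\frac\epsilon{2\lambda_j}\qquad\text{for all }j\in[J].\tag{B.3}$$

Now use $U_j\le\overline{\mathrm{Gap}}_{j-1}$, together with $\lambda_j=2\lambda_{j-1}$ and $\sum_j\lambda_j\le1/4$:
$$G=2\sum_j\lambda_jU_j(z)\le4H\lambda_1+2\sum_{j=2}^J\lambda_j\Big(G+\frac\epsilon{2\lambda_{j-1}}\Big)\le4H\lambda_1+\frac G2+2J\epsilon.$$
Hence $G\le2^{1-J}H+4J\epsilon\le1/K+4J\epsilon$. Since $\lambda_J=1/8$, inequality (B.3) gives $\overline{\mathrm{Gap}}_J(z)\le1/K+8J\epsilon$. ∎

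### B.4 Proof of Lemma A.4

Let $V_h^*$ and $Q_h^*$ be the Nash value functions. We have $V_{h+1}^*(i',1)=H-h$. From $(i',0)$, the probability of ever reaching $t=1$ is at most $1/2$. Therefore
$$D_h(i'):=V_{h+1}^*(i',1)-V_{h+1}^*(i',0)\ge(H-h)/2.$$
The Bellman equation reads
$$Q_h^*((i,0),a,b)=\frac1N\sum_{i'}\big[V_{h+1}^*(i',0)+p_hD_h(i')\big].$$

Let $\nu^*$ play the only action in Family I, and play $b=i$ in Family II. In Family II, switching to $b\ne i$ raises $4Hp_h$ by at least $\zeta/2-2\Delta\ge0$. Thus $\nu^*$ minimizes $Q_h^*$ against every action $a$, and $V_h^*(s)=\max_aQ_h^*(s,a,\nu^*(s))$.

Weak duality and telescoping give
$$\mathrm{Gap}(\pi,\nu)\ge V_1^*(s_1)-V(\pi,\nu^*)=\sum_h\mathbb E^{(\pi,\nu^*)}\big[V_h^*(s_h)-Q_h^*(s_h,a_h,b_h)\big].$$
Every bracket is nonnegative. At $s_h=(i,0)$, the bracket is at least $\frac{(H-h)\Delta}{8H}$ times

- $\frac1N\sum_{i'}\mathrm{loss}(a_{i'},\sigma_{h,i'})$ in Family I;
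- $\mathrm{loss}(a,\sigma_{h,i})$ in Family II.

For $h\ge2$, each state $(i,0)$ has probability at least $\frac1N(1-\frac7{16H})^{h-1}\ge\frac1{2N}$. Summing over $i$ and $h$ proves the lemma. ∎

### B.5 Proof of Lemma A.5

For $p,p'\in[\frac1{16H},\frac7{16H}]$, the Bernoulli divergence satisfies
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le32H(p-p')^2.$$
Hence changing the payoff in one transition from $g$ to $g'$ contributes at most
$$2\Delta^2(g-g')^2/H\tag{B.4}$$
to the divergence between the laws of the data.

Fix $h$. Each step-$h$ transition from a state with $t=0$ uses one parameter, namely $\sigma_{h,i'}$ in Family I and $\sigma_{h,b}$ in Family II. Let $T_i$ count the uses of $\sigma_{h,i}$, so that $\sum_iT_i\le K$.

We use one consequence of Pinsker's and Jensen's inequalities. If a collection of pairs of laws has average divergence at most $1/2$, then the average total variation distance is at most $1/2$. Any tests between the two members of each pair, under equal priors, then have average error probability at least $1/4$.

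*Case 1.* Pair $\sigma$ with the parameter obtained by flipping coordinate $l$ of $\sigma_{h,i}$. By the chain rule and (B.4), the divergence is at most $8\Delta^2\,\mathbb E_\sigma T_i/(Hn^2)$. Its average over $\sigma,i,l$ is at most
$$\frac{8\Delta^2K}{Hn^2N}=\frac12.$$
Coordinate $l$ of $e_{h,i}$ is a randomized test for this sign. So on average it is wrong with probability at least $1/4$. The loss is twice the fraction of wrong coordinates, and thus $\mathbb E\,\mathrm{Loss}_h\ge1/2$.

*Case 2.* Keep all other parameters fixed, and pair $\sigma_{h,i}=0$ with $\sigma_{h,i}=e\in[n]$. Only uses of $\sigma_{h,i}$ with arm $e$ contribute to the divergence from the first law to the second. Since $\Pr(\sigma_{h,i}=0)=1/2$, we have $\mathbb E[T_i\mid\sigma_{h,i}=0]\le2\,\mathbb ET_i$. The average divergence over $e$, $i$ and the other parameters is therefore at most
$$\frac{2\Delta^2}{HnN}\sum_i\mathbb E[T_i\mid\sigma_{h,i}=0]\le\frac{4\Delta^2K}{HnN}=\frac14.$$
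Consider the test that declares $\sigma_{h,i}=0$ exactly when $e_{h,i}=0$. It errs with average probability at least $1/4$, and every error has loss at least $1/2$. Thus $\mathbb E\,\mathrm{Loss}_h\ge1/8$.

*Case 3.* In Family I, the rewards and outgoing features depend on the current state only through $t$. The behavior and output of a lumping learner therefore depend only on the sequence of actions and values of $t$.

Given this sequence so far, a step-$h$ transition from $t=0$ reaches $t'=1$ with probability
$$\frac1{4H}\Big(1+\frac\Delta N\sum_{i'}g(a_{i'},\sigma_{h,i'})\Big).$$
Flipping one coordinate of one $\sigma_{h,i}$ changes the averaged payoff by $2/(nN)$. By (B.4), the two laws of the sequence have divergence at most
$$\frac{8\Delta^2K}{Hn^2N^2}=\frac12.$$
The conclusion follows as in Case 1. ∎
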